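\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large Kernel-based Consensual Aggregation for Regression\\[2pt] without Independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel-based consensual aggregation (Gradient COBRA) averages $\ell$ responses with weights computed from the predictions of $M$ basic estimators. Its oracle inequality, with remainder $\ell^{-2/(M+2)}$, has been stated for independent data and kernels with stretched exponential tails. We extend it, for the same estimator, to bounded stationary sequences with no mixing or ergodicity assumption. When the conditional mean of the response given the past is a Lipschitz function of the current predictions, the remainder is $(\log(1+\tau)/\ell)^{2/(M+2)}$. Here $\tau\in[1,\ell]$ is the factor by which dependence inflates the variance of occupation counts. This order is exact for every $\tau$. The tail condition is reduced to a finite second moment, which is necessary for radial nonincreasing kernels. With smooth kernels such as the Gaussian, future inputs may depend on past responses, whereas the classical COBRA then has no uniform rate. Finally, a local bandwidth gives the remainder $\ell^{-2/(M+2)}$ whatever the value of $\tau$.
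\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, kernel, regression, dependent data.

\medskip
\noindent\emph{2010 Mathematics Subject Classification:} 62G08, 62M20, 60G42.

\section{Introduction}

Consensual aggregation predicts at a query point by averaging the responses of the observations at which several basic estimators behave as they do at the query. The idea is due to \citet{moj} in classification. \citet{cobra} carried it over to regression under the name COBRA. They proved, under a Lipschitz condition, that the risk exceeds that of the best of the $M$ basic estimators by at most $C\ell^{-2/(M+2)}$, where $\ell$ is the size of the aggregation sample.

\citet{has} replaced the $0$--$1$ weights of COBRA by kernel weights. Theorem~1 of that paper states the same inequality for regular kernels with tails bounded by $C\exp(-\|z\|^\alpha)$. Its proof obtains the exponent $2\beta/(M+2\beta)$ for each $\beta<1$ and then lets $\beta\to1$, although the constant depends on $\beta$. In ordinary kernel regression, the exponent $2/(M+2)$ is classical for compactly supported kernels \citep[Theorem~5.2]{gkkw}, and \citet{conn} obtain it up to a logarithm for the Gaussian kernel. All these results assume independent observations. Yet the air compressor and wind turbine data of \citet{has} are time series, and variants of COBRA are used for forecasting \citep{bhambu}.

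Several works study regression with little or no mixing. \citet{yak} prove strong consistency for stationary ergodic data with a Lipschitz regression function. \citet{kp} bound the time-averaged risk of nearest neighbor rules for arbitrary inputs and conditionally independent responses. \citet{dg} allow martingale noise and bound the error of a kernel estimator at a fixed point by a random rate, which they make deterministic under $\beta$-mixing. For least squares, \citet{zt} confine the effect of mixing to a burn-in period. Closest in spirit are \citet{hjw}, who show that predicting a finite stationary Markov chain without a spectral gap costs a logarithmic factor. Their optimal predictor is an average over sample sizes, a general device also found in \citet{yb}. They leave open whether the plain estimator built on the whole trajectory is optimal in their problem.

We face the corresponding difficulty in regression. We study the plain kernel aggregate, at one sample size and at a query that may depend on all the past noise. We improve Theorem~1 of \citet{has} in three ways.
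\begin{enumerate}
\item \emph{Independence is removed, at a cost that we determine exactly.} If dependence inflates the variance of counts by a factor $\tau$, a blocking argument suggests an effective sample size $\ell/\tau$. The correct one is $\ell/\log(1+\tau)$.
\item \emph{The tail condition is replaced by the optimal one.} A finite second moment suffices. For radial nonincreasing kernels it is necessary, and we find the worst-case remainder at every bandwidth.
\item \emph{A local bandwidth removes the cost of dependence.} The remainder is then $\ell^{-2/(M+2)}$, with no logarithm and no knowledge of $\tau$.
\end{enumerate}

Section~\ref{sec:main} gives the setting and the matching bounds for a fixed bandwidth. Section~\ref{sec:local} treats the local bandwidth. Section~\ref{sec:examples} gives examples that explain the assumptions, and Section~\ref{sec:conclusion} concludes. The proofs are gathered in Section~\ref{sec:proofs}.

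\section{The kernel-based aggregate for dependent data}\label{sec:main}

\subsection{Notation}

The basic estimators $\mathbf r_k=(r_{k,1},\dots,r_{k,M})$ are built on a sample $\mathcal D_k$. We work conditionally on $\mathcal D_k$, so they are fixed functions. Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a random sequence in $\R^d\times\R$ and put $Z_t=\mathbf r_k(X_t)$. We assume throughout that
\[
|Y_t|\le R,\qquad Z_t\in[-R,R]^M .
\]
The kernel $K$ is \emph{regular}: it is a Borel function on $\R^M$ such that, for some $b,\rho>0$,
\[
b\one_{\{\|u\|<\rho\}}\le K(u)\le1,\qquad \int\bar K(u)\,du<\infty,\quad\text{where }\bar K(u)=\sup_{\|v-u\|<\rho}K(v).
\]
Write $K_h(u)=K(u/h)$ and let $\ell\ge2$. The aggregate at time $t$ uses the $\ell$ preceding observations:
\begin{equation}\label{eq:est}
\hat g_t=\sum_{i=t-\ell}^{t-1}W_{t,i}Y_i,\qquad W_{t,i}=\frac{K_h(Z_i-Z_t)}{D_t},\qquad D_t=D_t(h)=\sum_{i=t-\ell}^{t-1}K_h(Z_i-Z_t),
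\end{equation}
with $0/0=0$. Thus $\hat g_{\ell+1}$ is the estimator $g_n(\mathbf r_k(X_{\ell+1}))$ of \citet{has}. We also use the following notation.
\begin{itemize}
\item $g_t^*=\E[Y_t\mid X_t,(X_s,Y_s)_{s<t}]$ is the optimal predictor.
\item $\F_t=\sigma(Z_{s+1},Y_s:s\le t)$, and $\theta_t=\E[Y_t\mid\F_{t-1}]$ is the optimal predictor that sees the inputs only through $\mathbf r_k$. For iid data, $g_t^*=\E[Y_t|X_t]$ and $\theta_t=\E[Y_t|Z_t]$.
\item For a fixed $L\ge0$, the distance to the Lipschitz model is
\[
\Delta^2=\inf_f\sup_t\E|\theta_t-f(Z_t)|^2,
\]
where $f:\R^M\to\R$ ranges over the $L$-Lipschitz functions.
\item $p=\lfloor\ell/2\rfloor$ and $I=\{\ell+1,\dots,\ell+p\}$.
\item For a (strictly) stationary sequence, the \emph{dispersion index} $\tau$ is the smallest number in $[1,\infty)$ such that, for all Borel sets $B$,
\[
\Var\Big(\sum_{i=1}^p\one_{\{Z_i\in B\}}\Big)\le\tau\,\E\sum_{i=1}^p\one_{\{Z_i\in B\}}.
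\]
The count is at most $p$, so $\tau\le\ell$ always. For a nonstationary sequence we set $\tau=\ell$.
\item $c$ and $C$ are positive constants that depend only on $K,M,R,L$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\wedge y=\min(x,y)$.
\end{itemize}
For iid data $\tau=1$. For any stationary sequence, $\tau\le1+2\sum_{i\ge1}\varrho_i$, where $\varrho_i$ is the maximal correlation of $Z_0$ and $Z_i$.

The upper bounds require \emph{one} of the following two conditions.
\begin{description}
\item[(NF) No feedback.] $\E[Y_t\mid(Z_s)_{s\in\mathbb Z},(Y_s)_{s<t}]=\theta_t$ for all $t$.
\item[(SK) Smooth kernel.] There are $H>0$ and $\gamma\in(0,1]$ such that
\[
|K(u)-K(v)|\le H\|u-v\|^\gamma\sqrt{K(w)}
\]
whenever $u,v,w$ are within distance $\rho$ of one another.
\end{description}
Condition (NF) holds for iid data. It also holds if $Y_t=f(Z_t)+\eps_t$, with centered iid noise independent of an arbitrary process $(Z_t)$. Condition (SK) puts no restriction on the data, so it allows autoregression. It holds for $\exp(-a\|u\|^\alpha)$ and for $(1+\|u\|^2)^{-(M+\alpha)/2}$, for all $a,\alpha>0$. Indeed, these kernels are positive and H\"older on bounded sets, and for large $\|w\|$ their gradient within distance $\rho$ of $w$ is $O(\sqrt{K(w)})$. In particular (SK) covers the Gaussian and $4$-exponential kernels of Gradient COBRA.

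\subsection{Theoretical performance}

The decomposition used by \citet{cobra} and \citet{has} does not need independence.

\begin{prop}\label{prop:dec}
For every bounded $\F_{t-1}$-measurable predictor $\hat g_t$,
\[
\E|\hat g_t-g_t^*|^2\le\min_{1\le m\le M}\E|r_{k,m}(X_t)-g_t^*|^2+\E|\hat g_t-\theta_t|^2 .
\]
The minimum may be replaced by the infimum of $\E|f(Z_t)-g_t^*|^2$ over all Borel functions $f$.
\end{prop}

We therefore study the remainder
\[
\V=\frac1p\sum_{t\in I}\E|\hat g_t-\theta_t|^2 .
\]
For a stationary sequence all terms are equal, and $\V=\E|\hat g_{\ell+1}-\theta_{\ell+1}|^2$. The tails of the kernel enter through
\[
\psi(h)=h^2\int_{\|u\|\le R_0/h}(1+\|u\|^2)\bar K(u)\,du,\qquad R_0=2R\sqrt M+\rho .
\]

\begin{theorem}\label{thm:upper}
Assume (NF) or (SK). For all $\ell\ge2$ and $0<h\le1$,
\begin{equation}\label{eq:upper}
\V\le C\Big(\Delta^2+\psi(h)+\frac{\log(1+\tau\wedge\ell h^M)}{\ell h^M}\Big).
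\end{equation}
In particular, if the sequence is stationary, $\int\|u\|^2\bar K(u)\,du<\infty$ and $h=(\log(1+\tau)/\ell)^{1/(M+2)}$, then
\begin{equation}\label{eq:oracle}
\E|\hat g_t-g_t^*|^2\le\min_{1\le m\le M}\E|r_{k,m}(X_t)-g_t^*|^2+C\Delta^2+C\Big(\frac{\log(1+\tau)}{\ell}\Big)^{\frac2{M+2}} .
\end{equation}
\end{theorem}

Under the hypotheses of Theorem~1 of \citet{has}, condition (NF) holds, $\tau=1$, $\Delta=0$, and $\bar K$ has moments of all orders. Integrating \eqref{eq:oracle} over $\mathcal D_k$ thus gives that theorem, with the endpoint exponent. At the other extreme, the bandwidth $(\log\ell/\ell)^{1/(M+2)}$ gives the remainder $C(\log\ell/\ell)^{2/(M+2)}$ for every stationary sequence with $\Delta=0$, however long its memory.

If $L\ge1$, the coordinate maps are admissible choices of $f$, so $\Delta^2$ is at most the minimum in \eqref{eq:oracle}. Hence, even without the Lipschitz model, the aggregate inherits the consistency of any basic estimator.

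We now show that \eqref{eq:upper} is exact. Consider the following models, for which $R=L=1$. The inputs $X_t=Z_t$ form a stationary sequence in $[-1/2,1/2]^M$, and the basic estimators are the coordinates. Given all the inputs, the $Y_t$ are independent, take the values $\pm1$, and have means $Z_{t,1}$. Then (NF) holds, $\Delta=0$, and the first basic estimator equals $g_t^*$. So $\V$ is precisely the excess risk over the best basic estimator. Let $\V_{\rm iid}(h)$ be its supremum over iid inputs, and $\V_\tau(h)$ its supremum over inputs with dispersion index at most $\tau$.

\begin{theorem}\label{thm:lower}
Let $K(u)=K_0(\|u\|)$ be regular, with $K_0$ nonincreasing.
\begin{enumerate}
\item For $0<h\le1$,
\[
\V_{\rm iid}(h)\asymp\psi(h)+1\wedge\frac1{\ell h^M},
\]
and $\V_{\rm iid}(h)\asymp1$ for $h>1$. Moreover, $\inf_{h>0}\V_{\rm iid}(h)=O(\ell^{-2/(M+2)})$ if and only if $\int\|u\|^2K(u)\,du<\infty$.
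\item If this integral is finite, then for $1\le\tau\le\ell$ and $0<h\le1$,
\[
\V_\tau(h)\asymp h^2+\frac{\log(1+\tau\wedge\ell h^M)}{\ell h^M},\qquad\text{and}\qquad\inf_{h>0}\V_\tau(h)\asymp\Big(\frac{\log(1+\tau)}\ell\Big)^{\frac2{M+2}} .
\]
\end{enumerate}
\end{theorem}

These lower bounds concern the estimator \eqref{eq:est}. Exponential weighting competes with the best basic estimator at a faster rate \citep{cbl}, but it does not compete with nonlinear functions of $\mathbf r_k$, as Proposition~\ref{prop:dec} and Theorem~\ref{thm:upper} allow us to do.

\section{Bandwidth selection using the local sample size}\label{sec:local}

The logarithm in Theorem~\ref{thm:lower} comes from the moments when the predictions have just entered a region that the sample barely covers. The bandwidth should be larger at those moments. Put $h_a=2^a\ell^{-1/(M+2)}$ for $a=0,1,2,\dots$, and let
\begin{equation}\label{eq:rule}
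\hat h_t=\min\{h_a:\ h_a^2D_t(h_a)\ge1\}.
\end{equation}
Balancing squared bias against a local count is a familiar idea; see \citet{guerre} and the oracle bandwidth of \citet{dg}. The next theorem shows that it yields a deterministic rate at the query point, without mixing.

\begin{theorem}\label{thm:local}
Assume (NF) or (SK), and $\int\|u\|^8\bar K(u)\,du<\infty$. Let $\hat g_t$ be given by \eqref{eq:est} with $h=\hat h_t$. Then
\[
\V\le C\ell^{-\frac2{M+2}}+C\Delta^2\log(e+1/\Delta),
\]
where the last term is $0$ if $\Delta=0$. In particular, for every stationary sequence with $\Delta=0$,
\[
\E|\hat g_t-g_t^*|^2\le\min_{1\le m\le M}\E|r_{k,m}(X_t)-g_t^*|^2+C\ell^{-\frac2{M+2}} .
\]
\end{theorem}

The moment condition holds for all the kernels in Theorem~1 of \citet{has}. The exponent is the minimax exponent for Lipschitz regression on $\R^M$ with iid data \citep{stone82}. The bound on $\V$ does not use stationarity, so on average over $I$ it also holds under an arbitrary drift of the inputs.

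\section{Examples}\label{sec:examples}

\subsection{Kernels with polynomial tails}

Let $K(u)=(1+\|u\|^2)^{-(M+\alpha)/2}$. Then $\psi(h)$ has order $h^\alpha$, $h^2\log(e/h)$ or $h^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. By Theorem~\ref{thm:lower}, the worst-case remainder for iid data, at the best bandwidth, has the respective orders
\[
\ell^{-\frac\alpha{M+\alpha}},\qquad\ell^{-\frac2{M+2}}(\log\ell)^{\frac M{M+2}},\qquad\ell^{-\frac2{M+2}} .
\]

\subsection{The classical COBRA under feedback}

For iid data, the naive and Gaussian kernels satisfy the same bound. Under feedback they behave very differently.

\begin{prop}\label{prop:naive}
Let $K(u)=\prod_{m}\one_{\{|u_m|<1\}}$. For every $\ell\ge2$ and $h>0$ there is a stationary sequence with $R=L=1$ and $g_t^*=r_{k,1}(X_t)$, hence $\Delta=0$, for which $\V\ge2^{-11}$.
\end{prop}

Thus Theorem~\ref{thm:upper} fails if both (NF) and (SK) are dropped. This gives a theoretical reason to prefer smooth kernels for time series.

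\subsection{The approximation term}

One cannot replace the condition $\Delta=0$ by a Lipschitz condition on $\E[Y_t|Z_t]$. Take $Z_t=0$ and $Y_t=\cos(\omega t+\phi)$, with $\omega=3\pi/(2\ell)$ and $\phi$ uniform on $[0,2\pi]$. Then $\E[Y_t|Z_t]=0$, and for every kernel and bandwidth $\hat g_t$ is the mean of the last $\ell$ responses. Its excess risk over the basic estimators is
\[
\E(Y_t-\hat g_t)^2-\E Y_t^2\ge-2\E[Y_t\hat g_t]=-\frac1\ell\sum_{i=1}^\ell\cos(\omega i)\xrightarrow[\ell\to\infty]{}\frac2{3\pi}.
\]

\section{Conclusion}\label{sec:conclusion}

The oracle inequality for kernel-based consensual aggregation needs neither independence nor exponentially small kernel tails. In the Lipschitz model, a fixed bandwidth loses exactly a factor $\log(1+\tau)$ in sample size, and the rule \eqref{eq:rule} loses only a constant. Our results do not cover a bandwidth chosen by cross-validation on dependent data. They also leave open the exact rate of continuous compactly supported kernels under feedback.

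\section{Proofs}\label{sec:proofs}

We first set up a partition and prove four lemmas. The partition argument adapts the covering arguments of \citet{stone77} and \citet{dk}. Counting earlier visits to a cell, in place of a binomial estimate, follows the idea of \citet{kp}.

Intervals of times are intervals of integers. Let $T=[1,\ell+p]$. For $t\in I$, the window $J_t=[t-\ell,t-1]$ lies in $T$ and splits as
\begin{equation}\label{eq:split}
J_t=[t-\ell,p]\cup[p+1,t-1].
\end{equation}
The second part contains $J_*=[p+1,2p]$ and all the times of $I$ before $t$. We set $W_{t,i}=0$ for $i\notin J_t$.

Partition $\R^M$ into half-open cubes of side $\rho h/(2\sqrt M)$, and call those that meet $[-R,R]^M$ \emph{cells}. The upper bounds only use $h\le C$, so there are at most $Ch^{-M}$ cells. If $x,z$ lie in one cell, then $K_h(x-z)\ge b$. For a cell $A$ of volume $|A|$, put
\[
\kappa_A(x)=\frac1{|A|}\int_A\bar K\Big(\frac{x-z}h\Big)dz,\qquad d_A(x)=\sup_{z\in A}\|x-z\| .
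\]
For all $z\in A$ we have $K_h(x-z)\le\kappa_A(x)$ and $d_A(x)\le\|x-z\|+\rho h$. Hence, for $x\in[-R,R]^M$ and $\alpha\in\{0,2,8\}$,
\begin{equation}\label{eq:cover}
\sum_A\kappa_A(x)d_A(x)^\alpha\le Ch^\alpha\int(1+\|u\|^\alpha)\bar K(u)\,du .
\end{equation}
If $h\le1$, the integral may be restricted to $\|u\|\le R_0/h$, so the sum with $\alpha=2$ is at most $C\psi(h)$.

If $F\ge0$ is concave and nondecreasing on $[0,\infty)$, and the numbers $x_A\ge0$ satisfy $\sum_Ax_A\le C\ell$, then
\begin{equation}\label{eq:jensen}
\sum_AF(x_A)\le Ch^{-M}F(\ell h^M).
\end{equation}
To see this, add zeros to obtain $\lceil Ch^{-M}\rceil$ terms, apply Jensen's inequality, and use $F(\lambda x)\le\lambda F(x)$ for $\lambda\ge1$.

For a given cell $A$, let $t_0<t_1<\cdots$ be the times $t\in I$ with $Z_t\in A$. Then $D_{t_q}\ge bq$. The first lemma is a deterministic substitute for Stone's condition on the weights.

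\begin{lemma}\label{lem:hardy}
For every cell $A$ and all nonnegative numbers $(y_i)_{i\in T}$,
\[
\sum_{q\ge1}\Big(\sum_iW_{t_q,i}\,y_i\Big)^2\le\frac4b\sum_{i\in T}\kappa_A(Z_i)y_i^2 .
\]
\end{lemma}

\begin{proof}
Let $y^*$ be the nonincreasing function on $(0,\infty)$ that takes the value $y_i$ on an interval of length $\kappa_A(Z_i)$, for each $i$, and then vanishes. The function $F(x)=x^{-1}\int_0^xy^*$ is nonincreasing. The numbers $bqW_{t_q,i}$ are at most $\kappa_A(Z_i)$ and add up to $bq$. So $\sum_ibqW_{t_q,i}y_i$ is the integral of $y^*$ over a set of measure $bq$, which gives $\sum_iW_{t_q,i}y_i\le F(bq)$. Now $\sum_{q\ge1}F(bq)^2\le b^{-1}\int_0^\infty F^2$. Hardy's inequality $\int_0^\infty F^2\le4\int_0^\infty(y^*)^2$ \citep[Theorem~327]{hlp} completes the proof.
\end{proof}

We turn to the noise. Put $\eps_i=Y_i-\theta_i$ and $\xi_t=\sum_iW_{t,i}\eps_i$. Fix a cell $A$. Let $\varphi(x)=\inf_{z\in A}K_h(x-z)$ under (SK), and $\varphi=b\one_A$ otherwise. In both cases,
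\[
b\one_A\le\varphi\le K_h(\cdot-z)\le1\qquad\text{for all }z\in A.
\]
For an interval $J\subset T$, define
\[
V(J)=\sum_{i\in J}\varphi(Z_i),\qquad S(J)=\sup_{z\in A}\Big|\sum_{i\in J}K_h(Z_i-z)\eps_i\Big|,\qquad\Lambda=\Lambda_A=\E V(T).
\]
If $Z_t\in A$, then $D_t\ge V(J_t)$ and $D_t|\xi_t|\le S(J_t)$. Since $\varphi\le\kappa_A$, \eqref{eq:cover} gives $\sum_A\Lambda_A\le C\ell$.

Given a deterministic $s\in T$, the \emph{clock started at $s$} is $v_i=V([s,i])$ for $s\le i\le\ell+p$. It is nondecreasing, and $v_i$ is $\F_{i-1}$-measurable. For a real interval $G=[x,y)$ of length $|G|\ge1$, let
\[
\Xi(G)=\frac1{|G|}\max\big\{S(J)^2:\ J\text{ is an interval contained in }\{i:v_i\in G\}\big\},
\]
with $S(\emptyset)=0$.

\begin{lemma}\label{lem:block}
Assume (SK). There is a constant $c_0>0$, depending only on $K,M,R$, such that for any disjoint deterministic intervals $G_1,\dots,G_n$ as above,
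\[
\E\exp\Big(c_0\sum_{a=1}^n\Xi(G_a)\Big)\le2^n .
\]
\end{lemma}

\begin{proof}
Fix $G=[x,y)$ and let $\sigma=s-1+\#\{i:v_i<x\}$. This is a stopping time, because $\{\sigma\le i\}=\{v_{i+1}\ge x\}$ for $s-1\le i<\ell+p$. Given $\F_{i-1}$, the variable $\eps_i$ is centered and lies in an interval of length $2R$. Let $(\alpha_i)$ be predictable, vanish for $i\le\sigma$, and satisfy $\sum\alpha_i^2\le w$ for a constant $w$. By Hoeffding's lemma, $\exp\sum_{i\le t}(\lambda\alpha_i\eps_i-\lambda^2R^2\alpha_i^2/2)$ is a supermartingale for each real $\lambda$, and it equals $1$ at time $\sigma$. The maximal inequality gives, for $u>0$,
\begin{equation}\label{eq:azuma}
\P\Big(\max_t\Big|\sum_{i=s}^t\alpha_i\eps_i\Big|>R\sqrt{2wu}\ \Big|\ \F_\sigma\Big)\le2e^{-u}.
\end{equation}

By (SK) and $K\le1$, for $z,z'\in A$,
\[
K_h(Z_i-z)\le C\sqrt{\varphi(Z_i)},\qquad|K_h(Z_i-z)-K_h(Z_i-z')|\le H\Big(\frac{\|z-z'\|}h\Big)^\gamma\sqrt{\varphi(Z_i)}.
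\]
Also $\sum_i\varphi(Z_i)\one_{\{v_i\in G\}}\le|G|+1\le2|G|$. Let $\pi_az$ be the center of the dyadic subcube of $A$ of generation $a$ that contains $z$. By continuity,
\[
K_h(Z_i-z)=K_h(Z_i-\pi_0z)+\sum_{a\ge1}\big(K_h(Z_i-\pi_az)-K_h(Z_i-\pi_{a-1}z)\big).
\]
Multiply by $\one_{\{v_i\in G\}}$. As $z$ varies, the term of index $a\ge0$ yields at most $2^{aM}$ predictable sequences, and each satisfies \eqref{eq:azuma} with $w=C4^{-a\gamma}|G|$. Apply \eqref{eq:azuma} to each of them with $u+a(M+1)$ in place of $u$. A sum over an interval is a difference of two partial sums. So, with conditional probability at least $1-4e^{-u}$,
\[
\sqrt{\Xi(G)}\le C\sum_{a\ge0}2^{-a\gamma}\sqrt{u+a(M+1)}\le C\sqrt{1+u}.
\]
Hence $\E[e^{c_0\Xi(G)}\mid\F_\sigma]\le2$ for a small enough $c_0$. If $G'$ lies to the left of $G$, then $\Xi(G')$ involves only times $i\le\sigma$ and is $\F_\sigma$-measurable. The lemma follows by conditioning successively from right to left.
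\end{proof}

Fix a constant $c_1\ge1$. For a real $j\ge1$, a \emph{$j$-group} is a random set $\Gamma\subset\{t\in I:Z_t\in A\}$, determined by $(Z_i)$, such that $|\Gamma|\le c_1j$ and $D_t\ge j/c_1$ for all $t\in\Gamma$. In each application, $c_1$ depends only on $K,M,R$.

\begin{lemma}\label{lem:noise}
Assume (NF) or (SK).
\begin{enumerate}
\item For every $j$-group $\Gamma$,
\[
\E\sum_{t\in\Gamma}\xi_t^2\le C\log(e+\Lambda/j)\sqrt{\P(\Gamma\ne\emptyset)}.
\]
\item If $\Gamma_j$ is a $j$-group for each $j\in\{1,2,4,\dots\}$, then
\[
\E\sum_j\sum_{t\in\Gamma_j}\xi_t^2\le C\log(e+\Lambda)+C\sum_j\sqrt{\P(\Gamma_j\ne\emptyset)}.
\]
\end{enumerate}
\end{lemma}

Summing part~1 over $j$ would lose a second logarithm. Part~2 avoids this by treating all scales together. The normalization $jS^2/(j+V)^2$ in the proof is the one used by \citet{dg} for a scalar martingale at a stopping time.

\begin{proof}
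Under (NF), the $\eps_i$ are orthogonal given $(Z_s)_{s\in\mathbb Z}$, with second moments at most $R^2$. So the conditional mean of $\xi_t^2$ is at most $R^2\sum_iW_{t,i}^2\le R^2/D_t$. It follows that $\E\sum_{t\in\Gamma}\xi_t^2\le c_1^2R^2\P(\Gamma\ne\emptyset)$, which gives both parts.

Now assume (SK). Consider the ratio
\[
\frac{jS(J)^2}{(j+V(J))^2}.
\]
Let $U_j$ be its maximum over all intervals $J\subset T$. Let $U_j^+$ be its maximum over those that start at $p+1$, and $U_j^-$ its maximum over those that end at $p$. On a $j$-group we have $D_t\ge(j+V(J_t))/(2c_1)$. Together with \eqref{eq:split}, this gives
\[
\sum_{t\in\Gamma}\xi_t^2\le C\one_{\{\Gamma\ne\emptyset\}}\min(U_j,\ U_j^++U_j^-).
\]
By the Cauchy--Schwarz inequality, it suffices to prove the three bounds
\begin{equation}\label{eq:three}
\E(U_j^+)^2\le C,\qquad\E U_j^2\le C\log^2(e+\Lambda/j),\qquad\E\sum_{j\in\{1,2,4,\dots\}}U_j^-\le C\log(e+\Lambda).
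\end{equation}

\emph{First bound.} Start the clock at $p+1$. Suppose $J$ starts at $p+1$ and $2^aj\le j+V(J)<2^{a+1}j$. Its clock values lie in $[0,2^{a+1}j)$. Therefore
\[
U_j^+\le2\sum_{a\ge0}2^{-a}\,\Xi([0,2^{a+1}j)).
\]
By Lemma~\ref{lem:block}, each $\Xi$ has $L^2$ norm at most $C$.

\emph{Second bound.} Start the clock at $1$. For integers $a,n\ge0$, put $w_a=2^{a+1}j$ and $\Xi_{a,n}=\Xi([nw_a,(n+2)w_a))$. If $w_a/2\le j+V(J)<w_a$, the clock values of $J$ lie in $[nw_a,(n+2)w_a)$ for some $n\le V(T)/j$. The ratio for $J$ is then at most $4\cdot2^{-a}\Xi_{a,n}$. The variable
\[
\Sigma=\sum_{a,n\ge0}2^{-a}(n+1)^{-2}e^{c_0\Xi_{a,n}}
\]
satisfies $\Sigma\ge1$ and $\E\Sigma\le8$, and $c_0\Xi_{a,n}\le\log\Sigma+a+2\log(n+1)$. Hence
\[
U_j\le C\log\Sigma+C\log(e+V(T)/j).
\]
The bound follows because $x\mapsto\log^2(e+x)$ is concave on $[0,\infty)$.

\emph{Third bound.} Keep the clock started at $1$. For an integer $n\ge1$, the intervals
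\[
G_{n,a}=[n+1-2^{a+1},\,n+1-2^a),\qquad0\le a\le\lfloor\log_2n\rfloor,
\]
are disjoint, have lengths $2^a$ and cover $[0,n)$. Let $Q_n=\sum_a\Xi(G_{n,a})$. Lemma~\ref{lem:block} gives $\E e^{c_0Q_n}\le2n$, so $\Sigma'=\sum_nn^{-3}e^{c_0Q_n}$ has mean at most $4$. For the random index $N=\lfloor v_p\rfloor+1$ we have $c_0Q_N\le\log\Sigma'+3\log N$. By Jensen's inequality,
\[
\E Q_N\le C\log(e+\Lambda).
\]
Let $J=[i,p]$, and let $a$ be such that $v_i\in G_{N,a}$. Splitting $J$ according to the intervals $G_{N,a'}$ gives
\[
S(J)\le2^{a/2}\beta_a,\qquad\text{where }\beta_a=\sum_{a'\le a}2^{-(a-a')/2}\sqrt{\Xi(G_{N,a'})}.
\]
Young's convolution inequality gives $\sum_a\beta_a^2\le CQ_N$. Moreover $V(J)\ge v_p-v_i\ge2^a-2$, so $j+2^a\le3(j+V(J))$. Consequently
\[
\sum_jU_j^-\le9\sum_a\beta_a^2\sum_j\frac{j2^a}{(j+2^a)^2}\le27\sum_a\beta_a^2\le CQ_N,
\]
where $j$ runs over the powers of two. This proves \eqref{eq:three}.
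\end{proof}

The last lemma serves for the lower bounds.

\begin{lemma}\label{lem:var}
Let $y\ge1$ and $c_2>0$. Let $K_1,\dots,K_\ell$ be nonnegative random variables whose sum $D$ has mean at most $y/c_2$. Suppose that at least $N$ of them are $\ge b$, where $N$ is binomial with mean at least $c_2y$. Then $\E\sum_i(K_i/D)^2\ge c_3/y$, where $c_3>0$ depends only on $b$ and $c_2$.
\end{lemma}

\begin{proof}
Put $p_0=c_2/(4+4c_2)$. Since $\E N^2\le\E N+(\E N)^2$, the Paley--Zygmund inequality gives $\P(N\ge c_2y/2)\ge p_0$. Markov's inequality gives $\P(D>2y/(c_2p_0))\le p_0/2$. So, with probability at least $p_0/2$,
\[
\sum_i(K_i/D)^2\ge b^2N/D^2\ge b^2c_2^3p_0^2/(8y).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dec}}]
By the tower property, $\theta_t$ is the orthogonal projection of $g_t^*$ on $L^2(\F_{t-1})$. Hence $\E|\hat g_t-g_t^*|^2=\E|\hat g_t-\theta_t|^2+\E|\theta_t-g_t^*|^2$. The last term is at most $\E|f(Z_t)-g_t^*|^2$ for every $f$, since $Z_t$ is $\F_{t-1}$-measurable.
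\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
If $\ell h^M<1$, the last term of \eqref{eq:upper} is at least $\log2$, while $\V\le4R^2$. So assume $\ell h^M\ge1$.

\emph{Reduction to the noise.} Fix an $L$-Lipschitz function $f$. Truncating it, we may assume $|f|\le R$. Put $\eta_i=|\theta_i-f(Z_i)|$ and $\delta^2=\sup_i\E\eta_i^2$. If $Z_t\in A$ and $D_t>0$, then
\begin{equation}\label{eq:pointwise}
|\hat g_t-\theta_t|\le|\xi_t|+\eta_t+\sum_iW_{t,i}\eta_i+L\sum_iW_{t,i}d_A(Z_i).
\end{equation}
The first visit $t_0$ to each cell costs at most $4R^2$. For the other visits, apply Lemma~\ref{lem:hardy} with $y_i=\eta_i$ and with $y_i=d_A(Z_i)$, and sum over the cells using \eqref{eq:cover}. This gives
\begin{equation}\label{eq:reduction}
p\V\le Ch^{-M}+C\ell\delta^2+C\ell\psi(h)+4\sum_A\mathcal N_A,\qquad\text{where }\mathcal N_A=\E\sum_{q\ge1}\xi_{t_q}^2 .
\end{equation}

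\emph{The noise in one cell.} We claim that
\begin{equation}\label{eq:cell}
\mathcal N_A\le C\log(e+\tau\wedge\Lambda_A).
\end{equation}
Let $x_q=V([p+1,t_q-1])/b$. Then $x_1\ge1$, $x_{q+1}\ge x_q+1$ and $D_{t_q}\ge bx_q$. So the sets
\[
\Gamma_j=\{t_q:\ q\ge1,\ j\le x_q<2j\},\qquad j=1,2,4,\dots,
\]
are $j$-groups, and they cover all the visits after the first. If $\Gamma_j\ne\emptyset$, then $V(T)\ge bj$ and $V(J_*)<2bj$. The first inequality gives $\P(\Gamma_j\ne\emptyset)\le1\wedge(\Lambda/(bj))$. Part~2 of Lemma~\ref{lem:noise} therefore yields $\mathcal N_A\le C\log(e+\Lambda)$, which proves \eqref{eq:cell} when $\Lambda\le\tau^2$.

Suppose $\Lambda>\tau^2$. Since $\Lambda\le2\ell\le\ell^2$, we have $\tau<\ell$, so the sequence is stationary. Hence $\E V(J_*)=p\Lambda/(\ell+p)\ge\Lambda/4$. Writing $\varphi=\int_0^1\one_{\{\varphi>u\}}du$ and using the convexity of the variance, we get $\Var V(J_*)\le\tau\E V(J_*)$. For $j\le\Lambda/(16b)$, Chebyshev's inequality then gives
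\[
\P(\Gamma_j\ne\emptyset)\le\P\big(V(J_*)<\tfrac12\E V(J_*)\big)\le16\tau/\Lambda\le16\Lambda^{-1/2}.
\]
There are at most $C\log(e+\Lambda)$ such values of $j$. By part~1 of Lemma~\ref{lem:noise}, and since $\Lambda>1$,
\[
\mathcal N_A\le C\Lambda^{-1/4}\log^2(e+\Lambda)+C\sum_{j>\Lambda/(16b)}\sqrt{\Lambda/j}\le C,
\]
the sum being over powers of two. This proves \eqref{eq:cell}.

\emph{Summation.} By \eqref{eq:cell}, \eqref{eq:jensen} and $\tau\wedge\ell h^M\ge1$,
\[
h^{-M}+\sum_A\mathcal N_A\le Ch^{-M}\log(1+\tau\wedge\ell h^M).
\]
Insert this in \eqref{eq:reduction}, divide by $p\ge\ell/3$ and take the infimum over $f$ to obtain \eqref{eq:upper}. If $\bar K$ has a finite second moment, then $\psi(h)\le Ch^2$. The stated bandwidth is at most $1$ because $\tau\le\ell$, so \eqref{eq:oracle} follows from Proposition~\ref{prop:dec}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
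Write $x=\ell h^M$, $W_i=W_{\ell+1,i}$, $D=D_{\ell+1}$ and $\|K\|_1=\int K$. In the models considered, conditioning on the inputs gives
\begin{equation}\label{eq:bv}
\V\ge\E\Big(\sum_iW_i(Z_{i,1}-Z_{\ell+1,1})\Big)^2+\frac34\,\E\sum_iW_i^2 .
\end{equation}
For $h\le1$, put $\psi_0(h)=h^2\int_{\|u\|\le1/h}\|u\|^2K(u)\,du$. Then $ch^2\le\psi_0(h)\le\psi(h)$. For $\|u\|\ge2\rho$ we have $\bar K(u)\le K(u/2)\le K(u/R_0)$, since $R_0\ge2$. A change of variables thus shows that $\psi\asymp\psi_0$. The upper bounds now follow from Theorem~\ref{thm:upper} and from $\V\le4$. It remains to prove the lower bounds.

\emph{Step 1: large bandwidths.} Let $h\ge1/4$ and $\delta=(\rho/8)\wedge(1/2)$. Take the $Z_t$ iid and uniform on the two points $0$ and $(\delta,0,\dots,0)$. Every weight is at least $b/\ell$, and on average half of the sample differs from the query. By \eqref{eq:bv}, $\V\ge(b\delta/2)^2$. This step applies to every regular kernel. From now on $h\le1$.

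\emph{Step 2: variance for iid inputs.} Take $Z_t$ uniform on a cube of side $\frac12(1\wedge x^{1/M})$, which is at least $h/2$, and put $y=\max(1,x)$. Given the query, $D$ has mean at most $Cy$. The number of sample points at distance less than $\rho h$ from the query is binomial with mean at least $cy$. Lemma~\ref{lem:var} gives $\V_{\rm iid}(h)\ge c(1\wedge x^{-1})$.

\emph{Step 3: bias for iid inputs.} Let the law $\mu$ of $Z_t/h$ consist of the density
\[
\nu(u)=\frac{K(2u)}{2\|K\|_1}\one_{\{\|u\|\le1/(2h)\}},
\]
whose mass is at most $1/4$, and of an atom at $0$ with the remaining mass $\mu_0\ge3/4$. Fix $u\ne0$ and put $\mathbf e=u/\|u\|$. Define
\[
\omega=\int K(u-v)\mu(dv),\qquad\chi=\int K(u-v)\langle u-v,\mathbf e\rangle\mu(dv),\qquad\iota=\int_{\|v\|\le\|u\|/2}K(u-v)\nu(v)\,dv .
\]
If $\|v\|>\|u\|/2$, then $\nu(v)\le K(u)/(2\|K\|_1)$. Hence $\frac34K(u)\le\omega\le\frac32K(u)+\iota$. Since $K$ is even,
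\[
\chi=\mu_0K(u)\|u\|+\int_{\langle w,\mathbf e\rangle>0}K(w)\langle w,\mathbf e\rangle\big(\nu(u-w)-\nu(u+w)\big)dw .
\]
The integrand is nonnegative, because $\nu$ is radial and nonincreasing. Restrict the integral to $\|u-w\|\le\|u\|/2$. There $\langle w,\mathbf e\rangle\ge\|u\|/2$ and $\nu(u+w)\le K(u)/(2\|K\|_1)$. We obtain
\[
\chi\ge\frac34K(u)\|u\|+\frac{\|u\|}2\Big(\iota-\frac{K(u)}2\Big)\ge\frac{\|u\|}3\,\omega .
\]
Let $\beta=\sum_iW_i(Z_{\ell+1}-Z_i)$, and condition on $Z_{\ell+1}=hu$ with $\ell K(u)\ge1$. Then $D\langle\beta,\mathbf e\rangle$ has mean $h\ell\chi$, and $D^2$ has mean at most $\ell^2\omega^2+\ell\omega\le\frac73\ell^2\omega^2$. By the Cauchy--Schwarz inequality, the conditional mean of $\|\beta\|^2$ is at least $h^2\|u\|^2/21$. The law $\mu$ is invariant under permutations of the coordinates, so \eqref{eq:bv} gives
\[
\V\ge\frac{\E\|\beta\|^2}M\ge\frac{h^2}{21M}\int_{\ell K(u)\ge1}\|u\|^2\nu(u)\,du\ge c\psi_0(h)-C(1\wedge x^{-1}).
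\]
For the last inequality, note that $h\|u\|\le1/2$ on the support of $\nu$, that this support has volume at most $Ch^{-M}$, and that $\nu\le C/\ell$ where $\ell K(u)<1$. Combining this with Step~2 proves the lower bound in part~1.

If $\V_{\rm iid}(h_\ell)=O(\ell^{-2/(M+2)})$, these bounds force $h_\ell\to0$ and $1/h_\ell=O(\ell^{1/(M+2)})$. So $\psi_0(h_\ell)/h_\ell^2$ stays bounded, which means that $\int\|u\|^2K(u)\,du<\infty$. Part~1 is proved.

\emph{Step 4: the cost of dependence.} Assume the second moment is finite, and put $\sigma=\tau\wedge x$. We must show that $\V_\tau(h)\ge c\log(1+\sigma)/x$. Let $\sigma_0$ be a large constant. If $\sigma\le\sigma_0$ or $xh^2\ge\log(1+\sigma)$, this follows from part~1. Assume that neither holds, and put
\[
s=\lfloor\sigma\rfloor\le\ell,\qquad r=s^{1/(M+2)}.
\]
Then $rh\le\sigma^{1/3}(\log(1+\sigma)/\sigma)^{1/2}\le1/16$. So $[1/4,1/2]^M$ contains $n$ cubes of side $rh$ at mutual distances at least $rh$, with $(16rh)^{-M}\le n\le(rh)^{-M}$.

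Cut $\mathbb Z$ into runs of $s$ consecutive times, with a uniform random shift. Independently, assign each run to at most one cube, each cube having probability $s/(8\ell)$. This is possible since $ns/(8\ell)\le1/8$. During an assigned run, the $Z_t$ are iid and uniform on its cube. During the other runs, $Z_t=0$. A similar use of an idle state appears in the lower bounds of \citet{hjw}.

The sequence is stationary. The law of $Z_i$ does not depend on the shift, and distinct runs are independent given the shift. So the covariance of $\one_{\{Z_i\in B\}}$ and $\one_{\{Z_{i'}\in B\}}$ is at most $\P(Z_i\in B)$ times the probability that $i$ and $i'$ share a run. Summing over $i'$ shows that the dispersion index is at most $s\le\tau$.

Fix a cube $Q$ and an integer $j$ with $r^{M+1}\le j<s$. Consider the event that
\begin{itemize}
\item time $\ell+1$ has exactly $j$ predecessors in its run;
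\item this run is assigned to $Q$;
\item no other run meeting $[1,\ell]$ is assigned to $Q$.
\end{itemize}
At most $2\ell/s$ other runs meet $[1,\ell]$, so the event has probability at least $\frac1s\cdot\frac s{8\ell}\cdot\frac34$. These events are disjoint for distinct pairs $(Q,j)$.

Condition on the event and on $Z_{\ell+1}$, and put $y=j/r^M\ge r$. The $j$ predecessors contribute at most $\|K\|_1y$ to the mean of $D$. The points in the other cubes contribute at most
\[
\frac{s}{4r^M}\int_{\|u\|\ge r}K(u)\,du\le Csr^{-M-2}=C.
\]
Monotonicity and the finite second moment give $K_0(z)\le Cz^{-M-2}$ for $z>0$. So the points at the origin contribute at most
\[
\ell K_0(1/(4h))\le Cxh^2\le C\log(1+\sigma)\le Cr.
\]
Thus $D$ has conditional mean at most $Cy$. The number of predecessors at distance less than $\rho h$ from the query is binomial with mean at least $cy$. By Lemma~\ref{lem:var} and \eqref{eq:bv},
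\[
\V\ge\frac{cn}\ell\sum_{r^{M+1}\le j<s}\frac{r^M}j\ge\frac{c\log(r/2)}{\ell h^M}\ge\frac{c\log(1+\sigma)}x .
\]

\emph{Step 5: the best bandwidth.} Let $h_*=(\log(1+\tau)/\ell)^{1/(M+2)}\le1$. For $h\ge h_*$, part~1 gives $\V_\tau(h)\ge ch_*^2$. Let $h<h_*$ and $x_*=\ell h_*^M$. The function $x\mapsto\log(1+\tau\wedge x)/x$ is nonincreasing, so $\V_\tau(h)\ge c\log(1+\tau\wedge x_*)/x_*$. Since $x_*\ge c\ell^{2/(M+2)}$ and $\tau\le\ell$, this is at least $c\log(1+\tau)/x_*=ch_*^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
Every $h\ge\max(b^{-1/2},3R\sqrt M/\rho)$ satisfies $h^2D_t(h)\ge1$. So $\hat h_t$ is well defined, is $\F_{t-1}$-measurable, and is at most $C$. Say that $t\in I$ has \emph{level} $a$ if $\hat h_t=h_a$. At level $a$ we use the cells and weights of the bandwidth $h=h_a$. Take $f$, $\eta_i$ and $\delta$ as in \eqref{eq:pointwise}. Note that
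\[
h_0^{-M}=\ell h_0^2,\qquad\ell h_a^{M+2}=2^{a(M+2)}.
\]

\emph{Level $0$.} As in \eqref{eq:reduction}, the first visits and all the terms other than the noise contribute at most $C\ell(h_0^2+\delta^2)$ to $p\V$. Put $j=h_0^{-2}$ and fix a cell $A$. The visits $t_q$ of level $0$ with $1\le q<j$ form a $j$-group, by \eqref{eq:rule}. For $n\ge1$, the visits with $2^{n-1}j\le q<2^nj$ form a $2^nj$-group, which is empty unless $V(T)\ge b2^{n-1}j$. By part~1 of Lemma~\ref{lem:noise} and Markov's inequality, the noise of level $0$ in $A$ contributes at most
\[
C\log(e+\Lambda_A/j)\Big(1+\sum_{n\ge1}\sqrt{2^{-n}\Lambda_A/j}\Big)\le C(1+\Lambda_A/j).
\]
The sum over the cells is at most $C\ell h_0^2$.

\emph{Level $a\ge1$.} Let $h=h_a$, and let $\Gamma_A$ be the set of times of level $a$ with $Z_t\in A$. At these times $D_t(h/2)<4h^{-2}$. Split $A$ into $2^M$ equal subcubes. Each earlier time of $I$ spent in the same subcube as $Z_t$ contributes at least $b$ to $D_t(h/2)$. Hence
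\[
|\Gamma_A|\le2^M(1+4h^{-2}/b)\le Ch^{-2}.
\]
For $t\in\Gamma_A$ we also have $D_t(h)\ge h^{-2}$, so $W_{t,i}\le h^2\kappa_A(Z_i)$. We bound the terms of \eqref{eq:pointwise} in turn.

The set $\Gamma_A$ is a $j$-group for $j=\max(1,h^{-2})$. Part~1 of Lemma~\ref{lem:noise} and \eqref{eq:jensen} give
\begin{equation}\label{eq:l1}
\E\sum_A\sum_{t\in\Gamma_A}\xi_t^2\le Ch^{-M}\log(e+\ell h^{M+2})\le C\ell h_0^2\,a2^{-aM}.
\end{equation}

Put $\Phi_A=\sum_{i\in T}\kappa_A(Z_i)(d_A(Z_i)/h)^8$. By \eqref{eq:cover}, $\sum_A\Phi_A\le C\ell$. For $t\in\Gamma_A$, Jensen's inequality gives $(\sum_iW_{t,i}d_A(Z_i))^2\le h^2(h^2\Phi_A)^{1/4}$. So, by \eqref{eq:jensen},
\begin{equation}\label{eq:l2}
\sum_A\sum_{t\in\Gamma_A}\Big(\sum_iW_{t,i}d_A(Z_i)\Big)^2\le Ch^{-M}(\ell h^{M+2})^{1/4}=C\ell h_0^2\,2^{-a(3M-2)/4}.
\end{equation}

Finally, $(\sum_iW_{t,i}\eta_i)^2$ is at most $h^2\sum_{i\in T}\kappa_A(Z_i)\eta_i^2$, and it is also at most $4R^2$. There are at most $Ch^{-M-2}\le C\ell2^{-a}$ times of level $a$. Using \eqref{eq:cover} once more, we get
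\begin{equation}\label{eq:l3}
\E\sum_A\sum_{t\in\Gamma_A}\Big(\sum_iW_{t,i}\eta_i\Big)^2\le C\ell\,(\delta^2\wedge2^{-a}).
\end{equation}

Sum \eqref{eq:l1}--\eqref{eq:l3} over $a\ge1$. Add the contribution of level $0$ and the term $\sum_{t\in I}\E\eta_t^2\le p\delta^2$. This gives
\[
p\V\le C\ell h_0^2+C\ell\delta^2\log(e+1/\delta).
\]
Divide by $p$ and let $\delta$ decrease to $\Delta$. The oracle inequality follows from Proposition~\ref{prop:dec}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:naive}}]
For $h\ge1/4$, Step~1 of the proof of Theorem~\ref{thm:lower}, with $b=\rho=1$, gives $\V\ge2^{-8}$. Let $h<1/4$. We use the bisection argument familiar from the online learning of thresholds.

Concatenate independent cycles of length $2\ell$, and shift time uniformly to obtain a stationary sequence. At position $i$ of a cycle, let $X_i=Z_i=(\zeta_i,0,\dots,0)$, and let $Y_i=\pm1$ have conditional mean $\zeta_i$ given the past and the shift. Here $\zeta_1=0$ and
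\[
\zeta_i=-\frac h4\sum_{u<i}2^{-u}Y_u\quad(i\le\ell),\qquad\zeta_i=h-\frac h4\sum_{u\le\ell}2^{-u}Y_u\quad(\ell<i\le2\ell).
\]
Then $g_t^*=\theta_t=Z_{t,1}$. For $i\le\ell<i'$,
\[
\zeta_{i'}-\zeta_i=h-\frac h4\sum_{u=i}^\ell2^{-u}Y_u .
\]
The last sum has the sign of $Y_i$ and modulus less than $1$. So $|\zeta_{i'}-\zeta_i|<h$ if and only if $Y_i=1$.

With probability at least $1/32$, the query is at position $\ell+1+j$ of its cycle for some $0\le j\le\ell/16$. Condition on such a $j$, and let $N$ be the number of $i\in[j+1,\ell]$ with $Y_i=1$. The estimator averages these $N$ responses and the $j$ most recent ones, so it is at least $(N-j)/(N+j)$. Since $|\zeta_i|\le1/16$ for $i\le\ell$, we have $\E N\ge\frac{15}{16}\cdot\frac{15}{32}\ell$. As $N\le\ell$, this gives $\P(N\ge\ell/4)\ge1/4$. On that event the estimator is at least $3/5$, while its target is at most $5/16$. Therefore $\V\ge\frac1{32}\cdot\frac14\cdot\frac1{16}=2^{-11}$.
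\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhambu and Dey(2024)]{bhambu}
A. Bhambu and A.~K. Dey. Some variation of COBRA in sequential learning setup. arXiv:2405.04539, 2024.

\bibitem[Biau et~al.(2016)]{cobra}
G. Biau, A. Fischer, B. Guedj and J.~D. Malley. COBRA: a combined regression strategy. \emph{J. Multivariate Anal.}, 146:18--28, 2016.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Conn and Li(2017)]{conn}
D. Conn and G. Li. An oracle property of the Nadaraya--Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200, 2017.

\bibitem[Delattre and Ga\"iffas(2011)]{dg}
S. Delattre and S. Ga\"iffas. Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.}, 121:2899--2924, 2011.

\bibitem[Devroye and Krzy\.zak(1989)]{dk}
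L. Devroye and A. Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference}, 23:71--82, 1989.

\bibitem[Guerre(2000)]{guerre}
E. Guerre. Design adaptive nearest neighbor regression estimation. \emph{J. Multivariate Anal.}, 75:219--244, 2000.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw}
L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Han et~al.(2021)]{hjw}
Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H. Hardy, J.~E. Littlewood and G. P\'olya. \emph{Inequalities}, second edition. Cambridge University Press, 1952.

\bibitem[Has(2023)]{has}
S. Has. Gradient COBRA: a kernel-based consensual aggregation for regression. arXiv:2310.01173, 2023.

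\bibitem[Kulkarni and Posner(1995)]{kp}
S.~R. Kulkarni and S.~E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans. Inform. Theory}, 41:1028--1039, 1995.

\bibitem[Mojirsheibani(1999)]{moj}
M. Mojirsheibani. Combining classifiers via discretization. \emph{J. Amer. Statist. Assoc.}, 94:600--609, 1999.

\bibitem[Stone(1977)]{stone77}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem[Stone(1982)]{stone82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem[Yakowitz et~al.(1999)]{yak}
S. Yakowitz, L. Gy\"orfi, J. Kieffer and G. Morvai. Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \emph{J. Multivariate Anal.}, 71:24--41, 1999.

\bibitem[Yang and Barron(1999)]{yb}
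Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem[Ziemann and Tu(2022)]{zt}
I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

\end{thebibliography}

\end{document}
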